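# Sharp Stability of Optimal Transport Flow Matching for Arbitrary Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport conditional flow matching (OT-CFM) adds Gaussian noise of width $\sigma$ to the segments of an optimal plan and regresses a vector field on their velocities. For regular marginals, this field is known to converge almost everywhere to the dynamic optimal transport field as $\sigma\to0$. We remove the regularity assumptions and prove that the *flow* converges, at the optimal rate. For any two distributions on $\mathbb R^d$ with finite second moments and any optimal plan, the ODE trajectories can be coupled to the optimal segments with root mean square error at most $3\sigma\sqrt d$ at every time. This follows from a sharp, dimension-free inequality that allows arbitrary perturbations and suboptimal plans, including minibatch plans. For the maximal error along a trajectory, the worst-case order is $\sigma\sqrt{d+\log\log(e+W/\sigma)}$, where $W$ is the Wasserstein distance between the marginals. We also obtain sharp rates in $\sigma$ for convergence to a possibly discontinuous Brenier map.

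## 1 Introduction

Flow matching turns a coupling of two distributions into an ordinary differential equation (ODE) by averaging the velocities of paths that join coupled points (Lipman et al., 2023; Albergo & Vanden-Eijnden, 2023; Liu, 2022). Tong et al. (2024) proposed to use an optimal transport (OT) coupling, with Gaussian smoothing of width $\sigma$. Their Proposition 3.4 shows that the averaged field converges almost everywhere to the dynamic OT field as $\sigma\to0$. The proof assumes compact supports, bounded densities along the interpolation, and an almost everywhere continuous OT map. It gives no rate and does not treat the solutions of the ODE.

Samples are produced by those solutions, and their convergence is harder to establish. The Lipschitz constant of the OT field can have a non-integrable singularity at both ends of the time interval, which obstructs Grönwall's inequality. Recent rates for OT-CFM flows concern minibatch error at $\sigma=0$. They assume either a Gaussian source and a finite target (Boïté et al., 2026), or a smooth field and integration stopped before time one (Fukumizu et al., 2026).

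Our **main contribution** is a stability inequality that uses optimality of the plan in place of regularity of the field. **If the segments of an optimal plan are perturbed, the resulting flow stays within an absolute constant times the size of the perturbation, up to and including the endpoints.** Specifically:

1. We prove this inequality for arbitrary marginals, plans and perturbations, and show that equality can occur (Theorem 3.1).
2. We deduce the rate $3\sigma\sqrt d$ for OT-CFM, which is optimal up to the factor 3. We also recover the conclusion of Tong et al. with none of its regularity assumptions (Theorem 3.2).
3. We show that rectification multiplies the Wasserstein distance to any optimal plan by at most 3 (Corollary 3.3).
4. We find the exact worst-case order of the error over whole trajectories (Theorem 3.4), and the sharp exponents of $\sigma$ for the transport map (Theorem 3.5).

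## 2 Background: Couplings and their flows

Throughout, $q_0$ and $q_1$ are probability measures on $\mathbb R^d$ with finite second moments. We write $|\cdot|$ for the Euclidean norm and $\|F\|=(\mathbb E|F|^2)^{1/2}$ for a random vector $F$.

### 2.1 Optimal and nearly optimal plans

Let $\pi$ be a coupling of $q_0$ and $q_1$, let $(X_0,X_1)\sim\pi$, and set

$$X_t=(1-t)X_0+tX_1,\qquad V=X_1-X_0,\qquad W=W_2(q_0,q_1).$$

The *excess cost* of $\pi$ is

$$\delta=\|V\|^2-W^2\ge0 .$$

When $\delta=0$, the segments $X_t$ solve the dynamic OT problem of Benamou & Brenier (2000). In that case $V=u_t^*(X_t)$ for $0<t<1$, where $u^*$ is the corresponding dynamic OT field.

We use the Knott–Smith and Brenier theorems (Villani, 2003, Theorem 2.12). An optimal plan is supported on the subdifferential of a proper, lower semicontinuous convex function. If $q_0$ has a density, the optimal plan is unique and is induced by the gradient of such a function.

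### 2.2 Interpolants and flows

An *interpolant* is a process $Y_t=X_t+\eta_t$, where $\eta$ has absolutely continuous paths and $\|\eta_0\|+\int_0^1\|\dot\eta_t\|\,dt<\infty$. The perturbation $\eta$ may depend on $X$ in any way. The probability path and marginal field of $Y$ are

$$p_t=\operatorname{Law}(Y_t),\qquad u_t(y)=\mathbb E[\dot Y_t\mid Y_t=y].$$

They satisfy the continuity equation. A *flow* of $Y$ is a process $Z$ with absolutely continuous paths such that

$$\dot Z_t=u_t(Z_t)\ \text{ for a.e. }t,\qquad Z_t\sim p_t\ \text{ for all }t .$$

Flows exist by the superposition principle. It states that a weakly continuous probability solution of the continuity equation with $\int_0^1\!\int|u_t|\,dp_t\,dt<\infty$ is the family of marginals of a measure on integral curves (Ambrosio & Crippa, 2014, Theorem 3.4). Our bounds hold for every flow.

**The Gaussian interpolant.** Take $\eta_t=\sigma\xi$, with $\xi\sim\mathcal N(0,I)$ independent of $X$. For $\sigma>0$ the marginal field is

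$$u_t^\sigma(y)=\frac{\mathbb E\big[Ve^{-|y-X_t|^2/2\sigma^2}\big]}{\mathbb E\big[e^{-|y-X_t|^2/2\sigma^2}\big]}.\tag{1}$$

When $\pi$ is optimal, this is the OT-CFM field. The field and its spatial derivative are jointly continuous. Integral curves are therefore unique, and $Z_t=\phi_t^\sigma(Z_0)$ for a deterministic flow map $\phi_t^\sigma$.

**Coupling a flow to the segments.** For any one time $s$, the gluing lemma places $Z$ on the same probability space as $(X,Y)$ with $Z_s=Y_s$. We call the case $s=\frac12$ a *midpoint coupling*. It does not alter the law of $Z$. Gluing at time zero would not work in general: if $q_0$ is a point mass, then $X_0+\sigma\xi$ is independent of $X_1$.

## 3 Stability of flow matching: Flows near optimal plans

### 3.1 An inequality for arbitrary interpolants

**Theorem 3.1.** *Let $\pi$ have excess cost $\delta$, let $Y=X+\eta$ be an interpolant, and let $0<s\le t\le1$. Every flow $Z$ of $Y$ with $Z_s=Y_s$ satisfies*

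$$\|Z_t-X_t\|\le t\sqrt{\frac{\|\eta_s\|^2}{s^2}+\Big(\frac1s-\frac1t\Big)\delta}\;+\;t\int_s^t\Big\|\frac{d}{dr}\frac{\eta_r}{r}\Big\|\,dr.\tag{2}$$

*For every such $s$ and $t$, equality holds in an example with nonzero $\eta$.*

Reversing time gives the corresponding bound for $0\le t\le s<1$. Proofs are collected in Appendix A, and the examples of sharpness are in §5.

The idea is the following. The velocity of $Z$ at time $r$ is the mean velocity of a fresh conditional path drawn through $Z_r$. Pairing the source of this fresh path with the target of the original path gives another coupling of $q_0$ and $q_1$. That coupling cannot be cheaper than $\pi$ by more than $\delta$. This fact controls the term that would otherwise require a Lipschitz bound on $u$.

### 3.2 Sources of perturbation

#### 3.2.1 Gaussian smoothing

**Theorem 3.2.** *For the Gaussian interpolant with $\sigma>0$ and the midpoint coupling,*

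$$\sup_{0\le t\le1}\|Z_t-X_t\|\le3\sigma\sqrt d+\sqrt\delta.\tag{3}$$

*If $\pi$ is any optimal plan, then also:*

*(a) The coupling generated by the ODE satisfies $W_2\big((\mathrm{Id},\phi_1^\sigma)_\#p_0,\ \pi\big)\le3\sigma\sqrt{2d}$.*

*(b) For every $t\in(0,1)$ and every $x$ in the support of $\operatorname{Law}(X_t)$, we have $u_t^\sigma(x)\to u_t^*(x)$ as $\sigma\to0$.*

*(c) The kinetic energy $\int_0^1\!\int|u_t^\sigma|^2\,dp_t\,dt$ lies between $W^2-4\sigma\sqrt d\,W$ and $W^2$.*

Parts (b) and (c) are elementary, and they contain the convergence statement of Tong et al. The main new assertions are (3) and (a). Their constants do not depend on the marginals, which may be empirical, singular or unbounded. If there are several optimal plans, the flow converges to the one used in training.

Schrödinger bridge CFM uses $\eta_t=\sigma\sqrt{t(1-t)}\,\xi$. Here $\eta_r/r=\sigma\sqrt{(1-r)/r}\,\xi$, whose coefficient decreases from $\sigma$ to $0$ on $[\frac12,1]$. So (2) gives (3) with 2 in place of 3, where $\delta$ is the excess cost of the entropic plan.

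#### 3.2.2 Perturbed couplings

Let $(Y_0,Y_1)\sim\gamma$ and $Y_t=(1-t)Y_0+tY_1$. For any flow $Z$ of $Y$, the law of $(Z_0,Z_1)$ is called a *weak rectified coupling* of $\gamma$ (Chambolle & Hertrich, 2026).

**Corollary 3.3.** *Let $\pi$ be an optimal plan. Let $\gamma$ be any probability measure on $\mathbb R^d\times\mathbb R^d$ with finite second moment, not necessarily with the same marginals. Every weak rectified coupling $\tilde\gamma$ of $\gamma$ satisfies*

$$W_2(\tilde\gamma,\pi)\le3\,W_2(\gamma,\pi).$$

Any Wasserstein rate for an approximate plan therefore passes to the coupling generated by its flow.

### 3.3 Whole trajectories

Moving the supremum in (3) inside the expectation costs an iterated logarithm, and this cost is unavoidable. Write $\ell(x)=\log\log(e+x)$.

**Theorem 3.4.** *For the Gaussian interpolant with $\sigma>0$ and the midpoint coupling,*

$$\Big\|\sup_{0\le t\le1}|Z_t-X_t|\Big\|\le22\,\sigma\sqrt{d+\ell(W/\sigma)}+6\sqrt\delta.\tag{4}$$

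*Conversely, there is an absolute constant $c>0$ with the following property. For all $d\ge1$, $\sigma>0$ and $w\ge0$, there is a finitely supported optimal plan with $W\le w$ such that, under every coupling of $Z$ and $X$,*

$$\Big\|\sup_{0\le t\le1}|Z_t-X_t|\Big\|\ge c\,\sigma\sqrt{d+\ell(w/\sigma)}.\tag{5}$$

### 3.4 The transport map

To compare maps at the same input, we need an assumption on the source. Suppose that $q_0$ has a density bounded above by some $h\in W^{1,1}(\mathbb R^d)$, and that $q_1$ is supported in $\{|y|\le R\}$ with $R>0$. The Brenier map can be written $T=\nabla f$, with $f$ convex and $R$-Lipschitz on all of $\mathbb R^d$. Set

$$K=R\int|\nabla h|\,dx .$$

Every bounded, compactly supported source density qualifies. So does the standard Gaussian, with $K\le R\sqrt d$. The target need not have a density.

**Theorem 3.5.** *Under these assumptions, let $Z$ be a flow of the Gaussian interpolant with $\sigma\ge0$. Put $\Lambda=3\sqrt{K\big((K+d)\sigma^2+\delta\big)}$. Then*

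$$\mathbb E|Z_1-T(Z_0)|\le3\sigma\sqrt d+\sqrt\delta+\Lambda,$$

$$\|Z_1-T(Z_0)\|\le3\sigma\sqrt d+\sqrt\delta+\sqrt{2R\Lambda}.$$

*In particular, for the optimal plan, $\phi_1^\sigma-T$ is $O(\sigma)$ in $L^1(p_0)$ and $O(\sqrt\sigma)$ in $L^2(p_0)$ as $\sigma\to0$. Neither rate can be improved, even under the assumptions of Tong et al.*

For a standard Gaussian source, $q_0\le(1+\sigma^2)^{d/2}p_0$. Up to this factor, the bounds for $\phi_1^\sigma$ also hold when the ODE is started from $q_0$.

**Minibatch plans.** Matching independent batches of size $B$ and selecting a random matched pair defines a coupling of $q_0$ and $q_1$. Its cost is the expected empirical OT cost. For compactly supported marginals and $d\ge5$, this differs from $W^2$ by $O(B^{-2/d})$ (Chizat et al., 2020, Theorem 2). If the source density is also bounded, Theorem 3.5 gives an $L^1$ error of $O(\sigma+B^{-1/d})$ at time one.

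## 4 Related work

**Flow matching and optimal transport.** The closest result is Proposition 3.4 of Tong et al. (2024). Pooladian et al. (2023) prove qualitative large-batch limits. For a Gaussian source and a finite target, Boïté et al. (2026) show that the terminal map differs from $T$ with probability $O(B^{-1/2})$. Jeon (2026) studies sharp asymptotics for semidiscrete minibatch plans. Fukumizu et al. (2026) bound trajectory errors on intervals ending before time one, under smoothness and stability assumptions. Their bound covers learning error and adapts to intrinsic dimension, which we do not address. To our knowledge, no earlier result gives a rate for the OT-CFM flow with arbitrary marginals.

**Stability of flows.** Liu (2022) shows that rectification does not increase convex transport costs. Chambolle & Hertrich (2026, Proposition 10) show that a monotone plan is its own unique weak rectified coupling. Corollary 3.3 makes this quantitative for optimal plans. For independent couplings, Wan et al. (2025) study terminal convergence of trajectories. Chewi et al. (2026) prove Lipschitz stability of the Kim–Milman map in $W_2$, up to a logarithm, under a regularity assumption on one target.

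**Techniques.** Dividing the state by $t$ is the usual passage to variance-exploding coordinates (see Karras et al., 2022). The proximal description of the OT field used for Theorem 3.4 appears in Fukumizu et al. (2026). The potential argument in that proof was suggested by Steiner point methods for convex body chasing (Sellke, 2020). Converting a Fenchel gap into a map error, as in the last step of Theorem 3.5, is an established method (Li & Nochetto, 2021; Ford, 2026; Wang & Wang, 2026). We claim no novelty for the case $\sigma=0$ of that theorem.

## 5 Examples

In this section $S$ is a uniform random sign.

**Equality in Theorem 3.1.** Take $d=1$, $X_0=0$, $X_1=-S/s$ and $\eta_r=S$. Then $\delta=0$, $Y_r=S(1-r/s)$, and $u_r(y)=y/(r-s)$ for $r\ne s$. The process $Z_r=S|1-r/s|$ is a flow with $Z_s=Y_s$. Both sides of (2) equal $2t/s-1$.

**Both error terms are needed.** If $q_0=q_1$ is a point mass, then $\|Z_t-X_t\|=\sigma\sqrt d$ under every coupling. The distance in Theorem 3.2(a) is then $\sigma\sqrt{2d}$.

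For the excess cost, take $\eta=0$, with $X_{1/2}\sim\mathcal N(0,1)$ and $V\sim\mathcal N(0,\delta)$ independent. Then $q_0=q_1$ and the excess cost is $\delta$. The flow is linear and increasing, so $Z_1=Z_0$. Hence $\|Z_0-X_0\|+\|Z_1-X_1\|\ge\sqrt\delta$ under every coupling.

**Non-crossing segments are not enough.** In the plane, let $\pi_\tau$ be the law of $S(e_1+\tau e_2,\,-e_1+\tau e_2)$. For $\tau>0$ its two segments never meet, and $W_2(\pi_0,\pi_\tau)\le\sqrt2\,\tau$. Yet $Z_t=S|1-2t|e_1$ is a flow for $\pi_0$ whose endpoint law is at distance at least 2 from $\pi_\tau$. So Corollary 3.3 fails for non-crossing plans, whatever the constant.

**The flow converges faster than its velocity.** Let $X_0=0$ and $X_1\sim\mathcal N(0,I)$. Then $\|V-u_t^\sigma(Y_t)\|^2=d\sigma^2/(t^2+\sigma^2)$. This velocity error has order $\sqrt\sigma$ in $L^2(dt)$ and order $\sigma\log(1/\sigma)$ in $L^1(dt)$. Integrating it cannot give the linear rate in (3).

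**The map rates are sharp.** Let $q_0$ have density $\frac12$ on $[-1,0]$ and density $1$ on $[0,\frac12]$. Let $T(x)=x+\operatorname{sign}x$ on the support, and let $q_1=T_\#q_0$. The assumptions of Tong et al. hold. With $\kappa=\frac12\mathbb E\max(\xi,0)$,

$$\mathbb P(Z_0<0)=\tfrac12+\kappa\sigma+o(\sigma),\qquad \mathbb P(Z_1<0)=\tfrac12+o(\sigma).$$

So $Z_0<0\le Z_1$ with probability at least $\kappa\sigma+o(\sigma)$. On that event $T(Z_0)\le-1$ by monotonicity, and $|Z_1-T(Z_0)|\ge1$. This proves the last assertion of Theorem 3.5.

## 6 Conclusion

OT-CFM approximates dynamic optimal transport at a linear rate in the noise, for all marginals with finite second moments. Our results concern the exact marginal field and exact integration, so learning and discretization errors need separate estimates. The best coefficient of $\sigma\sqrt d$ in (3) lies between 1 and 3, and we have not determined it. We also do not claim that the batch-size rate in §3.4 is optimal.

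## A Proofs of theorems

**Resampling.** Fix a time $r$. Given $(X,Y,Z)$, draw $(X',Y')$ from the conditional law of $(X,Y)$ given $Y_r=y$, evaluated at $y=Z_r$. Since $Z_r\sim p_r$, the pair $(X',Y')$ has the same law as $(X,Y)$. Moreover, for almost every $r$,

$$Y_r'=Z_r,\qquad \mathbb E[\dot Y_r'\mid X,Y,Z]=\dot Z_r\qquad\text{a.s.}\tag{6}$$

A prime always denotes evaluation on this copy, and a dot denotes a derivative. For square-integrable functions $F,G$ of $(X,Y)$, equality of laws gives

$$2\mathbb E\langle F,F-F'\rangle=\|F-F'\|^2,\qquad \mathbb E\langle F,G-G'\rangle=\mathbb E\langle F'-F,G'\rangle.\tag{7}$$

Each copy is used at one time only, so copies at different times need no joint construction.

### A.1 Proof of Theorem 3.1

Fix $s$ and $t$. For $r\in[s,t]$, put $m_r=t/r-1\ge0$ and $\zeta_r=(t/r)\eta_r$. Define

$$\tilde Y_r=\frac trY_r=X_t+m_rX_0+\zeta_r,\qquad \tilde Z_r=\frac trZ_r,$$

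$$H(r)=2\mathbb E\langle X_t,\tilde Y_r-\tilde Z_r\rangle+\|\zeta_r\|^2+m_rt\delta .$$

Jensen's inequality gives $\|\dot Z_r\|\le\|\dot Y_r\|$. All these curves are therefore absolutely continuous in $L^2$, and $H$ is absolutely continuous. Using $Z_s=Y_s$, $m_t=0$ and $\|Z_t\|=\|Y_t\|$, we get

$$H(s)=\|\zeta_s\|^2+m_st\delta,\qquad H(t)=\|Y_t\|^2-2\mathbb E\langle X_t,Z_t\rangle+\|X_t\|^2=\|Z_t-X_t\|^2.\tag{8}$$

Now resample at time $r$. The pair $(X_0',X_1)$ is a coupling of $q_0$ and $q_1$, so

$$2\mathbb E\langle X_1,X_0-X_0'\rangle=\|X_1-X_0'\|^2-\|X_1-X_0\|^2\ge-\delta .$$

Together with (7), this yields

$$c_r:=t\delta+2\mathbb E\langle X_t,X_0-X_0'\rangle\ \ge\ (1-t)\|X_0-X_0'\|^2\ \ge0 .$$

Set $N_r=X_t'-X_t+\zeta_r'$. By (6), $\tilde Z_r=X_t'+m_rX_0'+\zeta_r'$. Applying (7),

$$\begin{aligned}H(r)&=\|X_t'-X_t\|^2+2\mathbb E\langle X_t'-X_t,\zeta_r'\rangle+\|\zeta_r'\|^2+m_rc_r\\&=\|N_r\|^2+m_rc_r\ \ge\ \|N_r\|^2.\end{aligned}\tag{9}$$

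Again by (6), the derivative of $\tilde Z_r$ is the conditional mean of $\dot m_rX_0'+\dot\zeta_r'$ given $(X,Y,Z)$. Hence, for almost every $r$,

$$\begin{aligned}\dot H(r)&=\dot m_rc_r+2\mathbb E\langle X_t,\dot\zeta_r-\dot\zeta_r'\rangle+2\mathbb E\langle\zeta_r,\dot\zeta_r\rangle\\&=\dot m_rc_r+2\mathbb E\langle N_r,\dot\zeta_r'\rangle\\&\le2\sqrt{H(r)}\,\|\dot\zeta_r\|.\end{aligned}$$

The last line uses $\dot m_r<0$, $c_r\ge0$ and (9).

For $\tau>0$, it follows that the derivative of $\sqrt{H+\tau}$ is at most $\|\dot\zeta_r\|$. Integrating and letting $\tau\to0$ gives

$$\sqrt{H(t)}\le\sqrt{H(s)}+\int_s^t\|\dot\zeta_r\|\,dr .$$

By (8), this is (2). The equality case is in §5. ∎

### A.2 Proofs of Theorem 3.2 and Corollary 3.3

Apply (2) with $s=\frac12$ and $\eta_r=\sigma\xi$. For $t\ge\frac12$,

$$\|Z_t-X_t\|\le\sqrt{4t^2\sigma^2d+t(2t-1)\delta}+(2t-1)\sigma\sqrt d\le3\sigma\sqrt d+\sqrt\delta .$$

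Time reversal preserves $\delta$ and the midpoint coupling, so (3) follows. This argument also applies when $\sigma=0$. Using (3) at both endpoints gives (a).

For (b), take two points of $\operatorname{supp}\pi$, with difference $(\Delta_0,\Delta_1)$. Optimality gives $\langle\Delta_0,\Delta_1\rangle\ge0$. With $\theta=\min(t,1-t)$,

$$|(1-t)\Delta_0+t\Delta_1|^2\ge\theta^2\big(|\Delta_0|^2+|\Delta_1|^2\big)\ge\theta^2|\Delta_1-\Delta_0|^2 .$$

Thus $u_t^*$ is well defined and $\theta^{-1}$-Lipschitz on the support of $\operatorname{Law}(X_t)$. Fix $x$ in this support and $\rho>0$. Splitting the numerator of (1) according to whether $|X_t-x|\le\rho$ gives

$$\theta\,|u_t^\sigma(x)-u_t^*(x)|\le\rho+e^{-3\rho^2/8\sigma^2}\,\frac{\mathbb E|X_t-x|}{\mathbb P(|X_t-x|<\rho/2)} .$$

Let $\sigma\to0$ and then $\rho\to0$.

For (c), Jensen's inequality bounds the energy by $\|V\|^2=W^2$. The energy is also at least

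$$\|Z_1-Z_0\|^2\ge W_2(p_0,p_1)^2\ge(W-2\sigma\sqrt d)_+^2\ge W^2-4\sigma\sqrt d\,W .$$

For Corollary 3.3, couple $(X_0,X_1)\sim\pi$ and $(Y_0,Y_1)\sim\gamma$ optimally. Then $\|\eta_0\|^2+\|\eta_1\|^2=W_2(\gamma,\pi)^2$, and $\eta_r/r=\eta_1+(1/r-1)\eta_0$. Inequality (2) with $s=\frac12$, and its time reversal, give

$$\|Z_1-X_1\|\le2\|\eta_0\|+\|\eta_1\|,\qquad\|Z_0-X_0\|\le\|\eta_0\|+2\|\eta_1\| .$$

The matrix $\begin{pmatrix}2&1\\1&2\end{pmatrix}$ has operator norm 3. ∎

### A.3 Proof of Theorem 3.4: Upper bound

We treat $t\in[\frac12,1]$ and then reverse time. Write $\eta=\sigma\xi$ and $\varepsilon=\sigma\sqrt d$. Use the time variable $a=(1-t)/t\in[0,1]$, with dots now denoting derivatives in $a$. Set

$$y_a=Y_t/t=X_1+aX_0+(1+a)\eta,\qquad z_a=Z_t/t .$$

Let $\mathbb E_a$ denote expectation over the copy resampled at this time, given $(X,Y,Z)$. Bayes' formula provides versions that are jointly measurable in $a$. The midpoint coupling and (6) give

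$$z_1=y_1,\qquad y_a'=z_a,\qquad\dot z_a=\mathbb E_a[X_0'+\eta'].$$

Choose a proper, lower semicontinuous convex function $\psi$ such that an optimal plan is supported on $\{x_0\in\partial\psi(x_1)\}$. Both $\psi$ and its conjugate $\psi^*$ have affine minorants, and $\psi(x_1)+\psi^*(x_0)=\langle x_0,x_1\rangle$ under that plan. Hence $\psi\in L^1(q_1)$ and $\psi^*\in L^1(q_0)$. Define $g\ge0$ by

$$\tfrac12g^2=\psi(X_1)+\psi^*(X_0)-\langle X_0,X_1\rangle .$$

Comparing expectations under $\pi$ and under the optimal plan gives $\|g\|^2=\delta$. Put $k_a=\mathbb E_a|\eta'|$ and $g_a=\mathbb E_ag'$. Then $\|k_a\|\le\varepsilon$ and $\|g_a\|\le\sqrt\delta$. Finally, let $b=\sigma/(\sigma+W)\in(0,1]$.

**Step 1: a potential.** For $a>0$, define

$$\Theta_a(y)=\max_x\big\{\langle x,y\rangle-\tfrac12|x|^2-a\psi(x)\big\}.$$

The maximizer $J_a(y)=\operatorname{prox}_{a\psi}(y)$ is jointly continuous. The function $\Theta$ is finite and jointly convex, with subgradient $(-\psi(J_a(y)),J_a(y))$ at $(a,y)$. This subgradient is continuous, because $a\psi(J)=\langle J,y\rangle-\frac12|J|^2-\Theta$. So $\Theta$ is $C^1$. Let

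$$L_a(y)=\Theta_a(y)-\langle X_1,y\rangle+\tfrac12|X_1|^2+a\psi(X_1).$$

We have

$$|J_a(y)-X_1|^2\le2L_a(y)\le|y-X_1-aX_0|^2+ag^2.\tag{10}$$

The first inequality is strong concavity of the maximized function. The second follows by inserting $\psi(x)\ge\langle X_0,x\rangle-\psi^*(X_0)$ in the definition of $\Theta$. In particular,

$$|J_a(y_a)-X_1|\le(1+a)|\eta|+\sqrt a\,g.\tag{11}$$

Along any absolutely continuous curve $(w_a)_{b\le a\le1}$,

$$\frac d{da}L_a(w_a)=\psi(X_1)-\psi(J_a(w_a))+\langle J_a(w_a)-X_1,\dot w_a\rangle.\tag{12}$$

**Step 2: the predicted endpoint stays near $X_1$.** Let $M=\sup_{b\le a\le1}|J_a(z_a)-X_1|$, which is finite by continuity. Set

$$\beta_a=\psi(J_a(y_a))+\psi^*(X_0)-\langle X_0,J_a(y_a)\rangle\ge0 .$$

Applied to $y$, identity (12) reads

$$\frac d{da}L_a(y_a)=\tfrac12g^2-\beta_a+\langle J_a(y_a)-X_1,\eta\rangle .$$

Integrate over $[b,1]$, bounding $L_b(y_b)$ by (10) and the inner product by (11). This gives

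$$L_1(y_1)+\int_b^1\beta_a\,da\le2|\eta|^2+g|\eta|+\tfrac12g^2\le\tfrac12(2|\eta|+g)^2.\tag{13}$$

Next apply (12) to $z$. Using $y_a'=z_a$ and $\langle X_1,X_0'\rangle-\psi(X_1)\le\psi^*(X_0')$, we obtain

$$-\frac d{da}L_a(z_a)\le\mathbb E_a\beta_a'+Mk_a .$$

Integrating back from $a=1$ and using (10) yields $\frac12M^2\le P+MQ$, where

$$P=L_1(y_1)+\int_b^1\mathbb E_a\beta_a'\,da,\qquad Q=\int_0^1k_a\,da .$$

Thus $M\le2Q+\sqrt{2P}$. Since $\beta_a'$ has the law of $\beta_a$, (13) gives $2\mathbb EP\le(2\varepsilon+\sqrt\delta)^2$. Also $\|Q\|\le\varepsilon$. Therefore

$$\|M\|\le4\varepsilon+\sqrt\delta.\tag{14}$$

**Step 3: from endpoints to positions.** Let $D_a=z_a-X_1-aX_0=(Z_t-X_t)/t$. Then $D_1=2\eta$, and

$$D_a-a\dot D_a=\mathbb E_a[X_1'+\eta']-X_1 .$$

Insert $J_a(z_a)=J_a(y_a')$ and apply (11) to the copy. On $[b,1]$ this gives

$$|D_a-a\dot D_a|\le M+3k_a+\sqrt a\,g_a .$$

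Integrating the derivative of $D_a/a$, we obtain

$$\sup_{b\le a\le1}|D_a|\le2|\eta|+M+3A+\int_0^1\frac{g_v}{\sqrt v}\,dv,\qquad A:=\sup_{b\le a\le1}a\int_a^1\frac{k_v}{v^2}\,dv.\tag{15}$$

The measure $a\,dv/v^2$ on $[a,1]$ has mass at most one and is dominated by $dv/v$. By Jensen's inequality,

$$e^{A^2/4\sigma^2}\le1+\int_b^1e^{k_v^2/4\sigma^2}\,\frac{dv}v .$$

Conditional Jensen gives $\mathbb Ee^{k_v^2/4\sigma^2}\le\mathbb Ee^{|\xi|^2/4}=2^{d/2}$. Write $\ell=\ell(W/\sigma)$, and note that $1+\log(1/b)\le2e^\ell$. Then

$$\|A\|^2\le4\sigma^2\log\big(1+2^{d/2}\log(1/b)\big)\le4\sigma^2\big((\tfrac d2+1)\log2+\ell\big)\le5\sigma^2(d+\ell).$$

By (14) and (15),

$$\Big\|\sup_{b\le a\le1}|D_a|\Big\|\le13\,\sigma\sqrt{d+\ell}+3\sqrt\delta .$$

This also bounds the maximal error $|Z_t-X_t|$ over $\frac12\le t\le t_b:=1/(1+b)$.

**Step 4: the remaining interval.** On $[t_b,1]$, the error grows by at most $\int_{t_b}^1|u_r^\sigma(Z_r)-V|\,dr$. The $L^2$ norm of this integral is at most

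$$2\|V\|(1-t_b)\le2(W+\sqrt\delta)\min(b,\tfrac12)\le2\sigma+\sqrt\delta .$$

So the supremum over $[\frac12,1]$ has norm at most $15\sigma\sqrt{d+\ell}+4\sqrt\delta$. The same holds on $[0,\frac12]$ by time reversal. Combining the two halves costs a factor $\sqrt2$ and proves (4). ∎

### A.4 Proof of Theorem 3.4: Lower bound

By scaling, take $\sigma=1$. We use $X_0=0$, so the plan is unique and optimal, and $\|Z_0-X_0\|^2=d$ under every coupling. It therefore suffices to obtain a squared error of at least a constant times $\ell(w)$ when $\ell(w)$ exceeds an absolute constant. For smaller $w$, take $X_1=0$.

**The target.** Let $\bar\Phi$ be the standard Gaussian upper tail. Fix an integer $\rho\ge1$, and set

$$\lambda=2\rho+5,\qquad p=\tfrac12\bar\Phi(\rho+2),\qquad m=\lceil\log_2(1/p)\rceil,\qquad N=m2^m .$$

With independent fair bits $B_k\in\{0,1\}$, let

$$X_1=\chi e_1,\qquad\chi=\sum_{k=1}^NB_k\lambda^{N-k+1}.$$

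Since $m=O(\rho^2)$ and $W\le\lambda^{N+1}$, we have $\ell(W)\le C_1\rho^2$ for an absolute constant $C_1$.

The field (1) is parallel to $e_1$ and depends only on the first coordinate. That coordinate of the flow therefore preserves order. It equals $F_t^{-1}(U)$, where $F_t$ is the distribution function of $t\chi+\xi_1$ and $U$ is a single uniform random variable on $(0,1)$.

**Gaps at each scale.** Let $1\le n\le N$ and $t_n=\lambda^{n-N}$. The law of $t_n\chi$ gives mass $2^{-n}$ to each of $2^n$ intervals $[c_j,c_j+2]$, where $c_0<\dots<c_{2^n-1}$ are multiples of $\lambda$.

We have $i\lambda-\rho-2\ge\rho+2+i$ for $i\ge1$, and $\bar\Phi(x+i)\le e^{-ix}\bar\Phi(x)$ for $x\ge0$. Hence

$$\sum_{i\ge1}\bar\Phi(i\lambda-\rho-2)\le p .$$

Counting the contributions of the intervals with index at most $j$ gives

$$2^nF_{t_n}(c_j-\rho)\ge j+\bar\Phi(\rho+2)-\sum_{i\ge1}\bar\Phi(i\lambda-\rho-2)\ge j+p .$$

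For $j\ge1$, the same count for the upper tail gives

$$2^nF_{t_n}(c_{j-1}+2+\rho)\le j-p .$$

So if $2^nU\in[j,j+p)$ for some $j$, then $F_{t_n}^{-1}(U)$ is at distance at least $\rho$ from all the intervals. In that case $|Z_{t_n}-X_{t_n}|\ge\rho$, whatever the coupling.

**Some gap is visited.** The last event occurs whenever the binary digits $n+1,\dots,n+m$ of $U$ all vanish. For $n=m,2m,\dots,N$, these are $2^m$ independent events, each of probability $2^{-m}$. At least one occurs with probability at least $1-e^{-1}>\frac12$. Hence

$$\mathbb E\sup_t|Z_t-X_t|^2\ge\rho^2/2 .$$

If $\ell(w)\ge C_1$, choose $\rho=\lfloor\sqrt{\ell(w)/C_1}\rfloor$. Then $W\le w$ and $\rho^2\ge\ell(w)/(4C_1)$. This proves (5). ∎

### A.5 Proof of Theorem 3.5

Use a midpoint coupling, and write $\eta=\sigma\xi$. For $\tau\ge0$, put $f_\tau(x)=\mathbb Ef(x+\tau\xi)$. Convexity gives $f_\tau\ge f$.

**Step 1: smoothing the potential.** For $v>0$ we have $\partial_vf_v=v\Delta f_v\ge0$ and $|\nabla f_v|\le R$. Integration by parts gives

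$$\int h\,(f_\tau-f)\,dx=-\int_0^\tau v\int\langle\nabla h,\nabla f_v\rangle\,dx\,dv\le\tfrac12K\tau^2 .$$

The density of $Z_0$ is bounded by $h*\mathcal N(0,\sigma^2I)$, and convolution does not increase the $L^1$ norm of the gradient. Consequently

$$\mathbb E(f_\tau-f)(X_0)\le\tfrac12K\tau^2,\qquad\mathbb E(f_\tau-f)(Z_0)\le\tfrac12K\tau^2.\tag{16}$$

**Step 2: a second-order estimate for the flow.** The derivative of $Y_r/(1-r)$ is $(X_1+\eta)/(1-r)^2$. By (6) and (7), for almost every $r\in[0,\frac12]$,

$$\begin{aligned}(1-r)^2\frac d{dr}\,\mathbb E\Big\langle X_1,\frac{Z_r-Y_r}{1-r}\Big\rangle&=\mathbb E\langle X_1,X_1'-X_1+\eta'-\eta\rangle\\&=-\tfrac12\|X_1-X_1'\|^2+\mathbb E\langle X_1-X_1',\eta'\rangle\\&\le\tfrac12\sigma^2d .\end{aligned}$$

Divide by $(1-r)^2$ and integrate over $[0,\frac12]$. Since $Z_{1/2}=Y_{1/2}$ and $\mathbb E\langle X_1,\eta\rangle=0$,

$$\mathbb E\langle X_1,X_0-Z_0\rangle\le\tfrac12\sigma^2d.\tag{17}$$

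**Step 3: the Fenchel gap.** Let $G=f(Z_0)+f^*(X_1)-\langle Z_0,X_1\rangle\ge0$. As in §A.3,

$$\mathbb E\big[f(X_0)+f^*(X_1)-\langle X_0,X_1\rangle\big]=\delta/2 .$$

Also $\mathbb Ef(Z_0)=\mathbb Ef_\sigma(X_0)$. By (16) and (17),

$$\mathbb EG\le\tfrac12\big((K+d)\sigma^2+\delta\big).\tag{18}$$

**Step 4: from the gap to the map.** Since $Z_0$ has a density, $f$ is almost surely differentiable there. For every $w\in\mathbb R^d$, convexity and the Fenchel–Young inequality give

$$f(Z_0+w)-f(Z_0)-\langle T(Z_0),w\rangle+G\ \ge\ \langle X_1-T(Z_0),w\rangle_+ .$$

Average over an independent $w\sim\mathcal N(0,\tau^2I)$. The positive part of a standard normal variable has mean greater than $\frac13$, so

$$\tfrac\tau3\,|X_1-T(Z_0)|\le(f_\tau-f)(Z_0)+G .$$

Take expectations, use (16) and (18), and optimize over $\tau>0$. This gives $\mathbb E|X_1-T(Z_0)|\le\Lambda$. Since $|X_1-T(Z_0)|\le2R$, it also gives $\|X_1-T(Z_0)\|^2\le2R\Lambda$.

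Adding the bound $\|Z_1-X_1\|\le3\sigma\sqrt d+\sqrt\delta$ from §A.2 proves both inequalities. Their sharpness in $\sigma$ was shown in §5. ∎
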